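\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}

\title{Size-Free Relaxation for Determinantal Point Processes\\
without Decay of Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rebeschini and Karbasi control the Gibbs sampler for a point process
$\mu(S)\propto e^{f(S)}$ through the row sums of the discrete Hessian of $f$.
We ask which feature of the Hessian governs the sampler in the determinantal
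case $f(S)=\log\det L_S$, and we show that it is the largest absolute entry
$M_*$. For every positive definite kernel, of any size $n$, the relaxation time
is at most $16e^{M_*}=16/(1-\rho_*^2)$ sweeps, where $\rho_*$ is the largest
partial correlation of $L$. The correlations need not be small, summable, or
decaying. Conversely, a suitable choice of quality scores, which does not affect
the Hessian, makes the relaxation time at least $e^{M_*/2}/2$. Hence the
relaxation time is bounded uniformly in the size and in the scores if and only
if the partial correlations are bounded away from one in modulus. The lower
bound is tight up to a factor $O(\sqrt{\log n})$ for every kernel. We also show
that the corresponding size-free statement for the modified log-Sobolev constant
is false, even when $M_*$ is arbitrarily small.
\end{abstract}

\noindent\textbf{Keywords:} Determinantal point processes, Gibbs sampler,
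spectral gap, Hessian of set functions, partial correlations

\section{Introduction}

Many tasks in data analysis, such as summarization and recommendation, call for
a random subset of items that are individually good and mutually different.
Determinantal point processes are a standard model for this purpose \cite{KT}.
Given a set $V$ of $n$ items and a positive definite matrix $L$ indexed by $V$,
the model is
\begin{equation}\label{eq:model}
 \mu(S)=\frac{e^{f(S)}}{\det(I+L)},\qquad f(S):=\log\det L_S,
 \qquad S\subseteq V.
\end{equation}
The merit of the individual items is tuned by replacing $L$ with $DLD$, where
$D$ is a positive diagonal matrix of \emph{quality scores}. This adds a modular
function to $f$, that is, an external field. Although \eqref{eq:model} can be
sampled exactly by linear algebra, it is a basic test case for local Markov
chains, because its interactions can be dense, of long range, and of every order.

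The simplest such chain is the Gibbs sampler, which adds or deletes one item at a
time. Kang \cite{Kang} claimed that its Metropolis version mixes fast for every
kernel. Rebeschini and Karbasi \cite{RK} pointed out that the proof is flawed,
and proposed to study the chain through the discrete Hessian of $f$. Set
$\Delta_if(S):=f(S\cup\{i\})-f(S)$ and, for $i\ne j$,
\[
 M_{ij}:=\max_{S\not\ni i,j}|\Delta_j\Delta_if(S)|.
\]
Their criterion, derived from Dobrushin's, gives a convergence rate independent
of $n$ when the row sums $\sum_jM_{ij}$, multiplied by a factor that depends on
the quality scores, are below one. They also showed that in the model
\eqref{eq:model} the entries of the Hessian are functions of the partial
correlations of a Gaussian vector with covariance $L$. It is then natural to ask
how much of this is needed. Must the correlations decay? Which property of the
Hessian is necessary and sufficient for a size-free rate?

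Later work has gone in three directions. First, the general theory has been
refined \cite{GHK}, and Anari et al.\ \cite{AJKPV} showed that it suffices for
the operator norm of the Hessian to be below a small absolute constant. Second,
chains that can also \emph{exchange} two items were shown to mix in polynomial
time for all determinantal processes \cite{AOR,LJS,HS}. These results do not
cover the Gibbs sampler, and Li, Jegelka and Sra \cite{LJS} observed that
add--delete chains can be very slow. Third, Chen et al.\ \cite{CCCYZ} used strong
log-concavity to bound the relaxation time and the entropy decay time of the
Gibbs sampler by $1+\max_iL_{ii}$ sweeps; see also \cite{Gobel,CW}. This bound
needs no decay of correlation, but it depends on the quality scores. So does the
bound $1+\max_i(L^{-1})_{ii}$ obtained by passing to complements, and both are
large as soon as one score is very large and another is very small. Recently,
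Chen and Liu \cite{CL} extended the local matrix conditions behind these results
to pointwise products of two measures.

In this paper we show that the row sums of the Hessian can be replaced by its
largest entry $M_*:=\max_{i\ne j}M_{ij}$, and that this entry only has to be
bounded. If $\tau(L)$ denotes the relaxation time of the Gibbs sampler in sweeps,
then for every kernel
\[
 \frac{1+e^{M_*/2}}{2}\ \le\ \sup_D\tau(DLD)\ \le\ 16\,e^{M_*}.
\]
The supremum is the right quantity for our question: the Hessian does not see the
scores, so any guarantee stated in terms of the Hessian alone must hold for all
of them. In Section~\ref{sec:gibbs} we state the main result,
Theorem~\ref{thm:main}, a Poincar\'e inequality with local Hessian weights that
holds for every kernel. Up to the constant $16$, it also contains the relaxation
time bound of \cite{CCCYZ} for the model \eqref{eq:model}. In
Section~\ref{sec:condition} we derive the characterization above and show that it
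has no analogue for the rate of entropy decay. In Section~\ref{sec:apps} we
treat ridge kernels, Green functions, and Szeg\H{o} kernels, where $M_*$ can be
bounded or computed directly. Appendices~\ref{app:theory} and~\ref{app:apps}
contain the proofs. Our results concern the relaxation time. Whether bounded
$M_*$ also implies mixing in $O(\log n)$ sweeps from the worst initial state is
left open.

\medskip\noindent\textbf{Notation.}
We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Kernels may be
real symmetric or complex Hermitian, $L_S$ is the principal submatrix indexed by
$S$, and $\det L_\varnothing:=1$. The Euclidean norm is $|\cdot|$, the
semidefinite order is $\preceq$, and $\wedge,\vee$ denote minimum and maximum.
For $g:2^V\to\mathbb R$, the mean $\mu g$, the variance, and the covariances are
taken under $\mu$. We write $X^i$ for the indicator of the event $i\in S$.

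\section{Gibbs samplers for determinantal point processes}\label{sec:gibbs}

Let $T^{[i]}$ be the transition kernel that redraws $X^i$ from its conditional
law given the other coordinates. As in \cite{RK}, a \emph{sweep} of the random
scan Gibbs sampler consists of $n$ updates at independent uniform sites, so its
kernel is $T:=(\frac1n\sum_iT^{[i]})^n$. For $i\notin S$ let
\[
 w(S,i):=\frac{\mu(S)\,\mu(S+i)}{\mu(S)+\mu(S+i)},\qquad
 \cE(g,h):=\sum_{i\in V}\sum_{S\not\ni i}w(S,i)\,\Delta_ig(S)\,\Delta_ih(S).
\]
This is the Dirichlet form of $\sum_i(I-T^{[i]})$, and
$\cE(g,g)=\sum_i\E\Var(g\mid X^j,\,j\ne i)$. The \emph{relaxation time}, measured
in sweeps, is
\[
 \tau(L):=\sup_{g\text{ nonconstant}}\frac{\Var(g)}{\cE(g,g)}.
\]
Each $T^{[i]}$ is an orthogonal projection in $L^2(\mu)$, so for all $g$ and
$m\ge0$,
\begin{equation}\label{eq:decay}
 \|T^mg-\mu g\|_{L^2(\mu)}\le e^{-m/\tau(L)}\sqrt{\Var(g)}.
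\end{equation}

In the next theorem each transition is weighted by the largest entry in one row
of the Hessian, evaluated at the current set and capped by the marginal gain.

\begin{theorem}[Poincar\'e inequality with Hessian weights]\label{thm:main}
Let $L$ be positive definite. For $i\notin S$ define
\[
 \Gamma_i(S):=1\vee\exp\Big(\Delta_if(S)\wedge
 \max_{j\notin S+i}|\Delta_j\Delta_if(S)|\Big),
\]
where an empty maximum is zero. Then every $g:2^V\to\mathbb R$ satisfies
\begin{equation}\label{eq:main}
 \Var(g)\le16\sum_{i\in V}\sum_{S\not\ni i}
 \Gamma_i(S)\,w(S,i)\,(\Delta_ig(S))^2.
\end{equation}
In particular,
\begin{equation}\label{eq:three}
 \tau(L)\le16\min\Big\{e^{M_*},\ 1\vee\max_iL_{ii},\
 1\vee\max_i(L^{-1})_{ii}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}[On estimating marginals]
Let $\mathcal A\subseteq2^V$ be an event, for instance that certain items are all
selected, and let $S_1,\dots,S_N$ be the states of a stationary chain after
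successive sweeps. By \eqref{eq:decay}, the covariance of $1_{\mathcal A}$ at lag
$m$ is at most $e^{-m/\tau(L)}/4$. Summing over the lags gives
\[
 \E\Big[\Big(\frac1N\sum_{k=1}^N1_{\mathcal A}(S_k)-\mu(\mathcal A)\Big)^2\Big]
 \le\frac{1+2\tau(L)}{4N}\le\frac{1+32e^{M_*}}{4N},
\]
which involves neither $n$ nor the scores. Our bound on the burn-in is not
size-free: from a fixed set $S_0$, \eqref{eq:decay} gives total variation
distance at most $\frac12\mu(S_0)^{-1/2}e^{-m/\tau(L)}$ after $m$ sweeps.
\end{remark}

\begin{remark}[On Metropolis--Hastings]
The random scan Metropolis chain of \cite{Kang,RK} has edge weights
$\mu(S)\wedge\mu(S+i)$, which lie between $w(S,i)$ and $2w(S,i)$. Its Poincar\'e
constant therefore lies between $\tau(L)/2$ and $\tau(L)$, and our upper and
lower bounds carry over.
\end{remark}

\begin{remark}[On the proof]
Conditioning on a random coordinate reduces \eqref{eq:main} to a bound on the
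covariance of $g$ with linear statistics. This is the martingale method of Lu
and Yau \cite{LY}, which was combined with flows for matchings in \cite{CFJ}. For
each linear statistic we give an explicit signed flow on the hypercube, whose
energy is controlled by the distances of fixed vectors to a random subspace. The
difficulty is that deleting an item can increase these distances greatly. We
handle this with the stochastic covering property, used for exchange chains in
\cite{HS}. It supplies a second typical subspace that differs from the first in
at most one generator. A single entry of the Hessian determines the angle between
the two, and this angle controls the distance to their intersection. No sum over
a row of the Hessian appears.
\end{remark}

\section{Condition for size-free relaxation and partial correlations}
\label{sec:condition}

Write $L=\Phi^*\Phi$, where $\Phi$ has columns $\phi_i\in\mathbb C^n$, and let
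$P_S$ be the orthogonal projection onto the orthogonal \emph{complement} of
$\operatorname{span}\{\phi_k:k\in S\}$. For distinct $i,j\notin S$, the partial
correlation of $i$ and $j$ given $S$ is
\[
 \rho(i,j|S):=\frac{\phi_i^*P_S\phi_j}{|P_S\phi_i|\,|P_S\phi_j|}.
\]
Since Gram determinants are squared volumes, we have, as in \cite{RK},
\begin{equation}\label{eq:geometry}
 e^{\Delta_if(S)}=|P_S\phi_i|^2,\qquad
 e^{\Delta_j\Delta_if(S)}=\frac{|P_{S+j}\phi_i|^2}{|P_S\phi_i|^2}
 =1-|\rho(i,j|S)|^2.
\end{equation}
Thus $e^{M_*}=1/(1-\rho_*^2)$, where $\rho_*:=\max_{i,j,S}|\rho(i,j|S)|$. Let
$\tau_*(L):=\sup_D\tau(DLD)$, the supremum being over positive diagonal matrices.

\begin{theorem}[Characterization of size-free relaxation]\label{thm:char}
For every positive definite $L$ of size $n\ge2$,
\[
 \frac{1+e^{M_*/2}}2\ \le\ \tau_*(L)\ \le\
 \min\Big\{16\,e^{M_*},\ 4\,e^{M_*/2}\sqrt{\log(2n)}\Big\}.
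\]
Consequently, a family of kernels has $\sup\tau_*(L)<\infty$ if and only if
$\sup\rho_*(L)<1$.
\end{theorem}

The lower bound comes from freezing all but two items. So the only obstruction to
size-free relaxation, uniformly in the scores, is a pair of items that become
nearly collinear after conditioning. Many moderate correlations cannot add up to
a bottleneck.

The second upper bound has a separate proof. It uses the idea of Chen and Liu
\cite{CL} of letting one factor of a measure drive additions and another drive
deletions, here with $\mu=\sqrt\mu\cdot\sqrt\mu$. We combine this with an
eigenvalue estimate similar to Ball's estimates for distance matrices
\cite{Ball}. That argument has the sharp exponent but loses a factor depending on
$n$. We do not know whether $\tau_*(L)=O(e^{M_*/2})$.

One usually obtains mixing in $O(\log n)$ sweeps by bounding from below the
modified log-Sobolev constant
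\[
 \kappa(L):=\inf\Big\{\frac{\cE(h,\log h)}{\mu(h\log h)}:\
 h>0,\ \mu h=1,\ h\not\equiv1\Big\}.
\]
This constant is at least $1/(1+\max_iL_{ii})$ by \cite{CCCYZ}, so one might
expect all three bounds in \eqref{eq:three} to extend to entropy. The first one
does not.

\begin{theorem}[No size-free rate of entropy decay]\label{thm:entropy}
For every $\varepsilon>0$ there is a real positive definite $L$ with
$M_*\le\varepsilon$ and $\kappa(L)\le\varepsilon$.
\end{theorem}

\begin{remark}[On the Dobrushin-type condition]
For the model \eqref{eq:model}, the condition of \cite{RK} is
\[
 \alpha\,\max_i\sum_{j\ne i}\max_{S\not\ni i,j}|\rho(i,j|S)|^2\le\gamma<1,
 \qquad\alpha:=\max_i(L^{-1})_{ii},
\]
and the rate it yields degenerates as $\gamma\uparrow1$. The condition forces
$\alpha\rho_*^2<1$, so either $\alpha\le2$ or $e^{M_*}\le2$. By \eqref{eq:three},
$\tau(L)\le32$ throughout this region. On the other hand, the conclusions of
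\cite{RK} cover arbitrary initial states and the systematic scan, which ours do
not.
\end{remark}

\section{Applications to kernels with long-range correlations}\label{sec:apps}

The definition of $M_*$ involves exponentially many sets. We give three classes
of kernels for which this maximization can be avoided. Each contains families in
which $M_*$ stays bounded while the row sums of $(M_{ij})$ diverge.

\subsection{Ridge kernels}

The number $L_{ii}(L^{-1})_{ii}$ is known in regression as the variance inflation
factor of item $i$. It does not depend on the scores and is computed by one
matrix inversion.

\begin{corollary}\label{cor:ridge}
Every kernel satisfies $\tau_*(L)\le16\max_iL_{ii}(L^{-1})_{ii}$. In particular,
if $L=(1-\delta)G+\delta I$, where $G\succeq0$ has unit diagonal and
$0<\delta\le1$, then $\tau_*(L)\le16/\delta$.
\end{corollary}

The similarity matrix $G$ is arbitrary. For example, it may be a Gaussian kernel
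on any data set, with repeated points allowed.

\subsection{Green functions}

Suppose that $L$ is real and $L^{-1}$ has nonpositive off-diagonal entries, as
when $L^{-1}$ is a graph Laplacian with Dirichlet boundary conditions. For such
matrices conditioning can only decrease correlations (cf.\ \cite{KR}), so the
criterion can be read from the entries of $L$.

\begin{corollary}\label{cor:green}
For such a kernel, $\rho_*=\max_{i\ne j}L_{ij}/\sqrt{L_{ii}L_{jj}}$. If $L^{(N)}$
is the Green function of simple random walk on $\mathbb Z^d$ killed on leaving
$\{-N,\dots,N\}^d$, then $\sup_N\tau_*(L^{(N)})<\infty$ if and only if $d\ge3$.
\end{corollary}

For $d=3$ the limiting squared correlation at distance $r$ is of order $r^{-2}$,
which is not summable over the lattice.

\subsection{Szeg\H{o} kernels}

Let $z_1,\dots,z_n$ be distinct points of the open unit disc, let
$L_{ij}:=1/(1-z_i\bar z_j)$, and let $\delta_{ij}:=|z_i-z_j|/|1-z_i\bar z_j|$ be
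the pseudo-hyperbolic distance.

\begin{corollary}\label{cor:szego}
We have $M_{ij}=-2\log\delta_{ij}$. Hence, with
$\delta:=\min_{i\ne j}\delta_{ij}$,
\[
 \frac1{2\delta}\le\tau_*(L)\le\frac{16}{\delta^2}.
\]
There are arbitrarily large point sets with $\delta^2\ge1/17$ and
$\max_iL_{ii}(L^{-1})_{ii}\ge n^2/4$.
\end{corollary}

Here bounded row sums of the Hessian amount to Carleson's interpolation condition
$\inf_i\prod_{j\ne i}\delta_{ij}>0$ \cite{Carleson}, whereas size-free relaxation
is equivalent to mere separation of the points. For the sets in the last
statement we get $\tau_*(L)\le272$, although the condition number of $DLD$ is at
least $n^2/4$ for every $D$.

\appendix

\section{Theory, proofs}\label{app:theory}

We use three standard facts about the model \eqref{eq:model}.

\begin{itemize}
\item[(F1)] Let $K:=L(I+L)^{-1}$. Then $\E X^i=K_{ii}$ and
$\Cov(X^i,X^j)=K_{ij}(I-K)_{ji}$ for all $i,j$ \cite{KT}.

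\item[(F2)] The complement of a sample follows the model with kernel $L^{-1}$.
Given $X^k=0$, the remaining items follow the model with kernel $L_{V-k}$. Given
$X^k=1$, they follow the model whose kernel is the Schur complement of $L_{kk}$
in $L$ \cite{KT}.

\item[(F3)] For each $i\in V$ there is a pair $(S^0,S^1)$ of random subsets of
$V-i$ such that $S^0$ has law $\mu(\,\cdot\mid X^i=0)$, $S^1+i$ has law
$\mu(\,\cdot\mid X^i=1)$, and almost surely $S^1\subseteq S^0$ and
$|S^0\setminus S^1|\le1$. This holds because determinantal measures are strongly
Rayleigh \cite{BBL}, and strongly Rayleigh measures have the stochastic covering
property \cite{PP}.
\end{itemize}

A \emph{flow} is a complex-valued function $F(S,i)$ of the pairs with
$i\notin S$. Its divergence is
\[
 \dv F(S):=\sum_{i\in S}F(S-i,i)-\sum_{i\notin S}F(S,i).
\]
Summation by parts gives
\begin{equation}\label{eq:parts}
 \sum_Sg(S)\dv F(S)=\sum_i\sum_{S\not\ni i}F(S,i)\,\Delta_ig(S).
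\end{equation}

\begin{lemma}[A flow for linear statistics]\label{lem:flow}
Let $a\in\mathbb R^V$, $A:=\diag(a)$, and $\ell(S):=\sum_{i\in S}a_i$. Let $y_i$,
$i\in V$, be the columns of $Y:=\Phi A(I+L)^{-1}$. Then the flow
\[
 F(S,i):=\mu(S)\,\phi_i^*P_S\,y_i
\]
satisfies $\dv F(S)=\mu(S)(\ell(S)-\mu\ell)$.
\end{lemma}

\begin{proof}
Let $H:=Y\Phi^*=\sum_iy_i\phi_i^*$. Since $P_S\phi_i=0$ for $i\in S$,
\[
 \sum_{i\notin S}F(S,i)=\mu(S)\sum_{i\in V}\phi_i^*P_Sy_i=\mu(S)\tr(P_SH).
\]
For $i\in S$ let $u_i:=P_{S-i}\phi_i/|P_{S-i}\phi_i|^2$. These vectors lie in the
span of $\{\phi_k:k\in S\}$ and satisfy $u_i^*\phi_k=1_{i=k}$ for $k\in S$. Hence
$\sum_{i\in S}\phi_iu_i^*=I-P_S$. By \eqref{eq:geometry} we have
$F(S-i,i)=\mu(S)u_i^*y_i$, and the identity $Y(I+L)=\Phi A$ says that
$y_i=a_i\phi_i-H\phi_i$. Therefore
\[
 \sum_{i\in S}F(S-i,i)=\mu(S)\big[\ell(S)-\tr((I-P_S)H)\big].
\]
Subtracting, $\dv F(S)=\mu(S)(\ell(S)-\tr H)$. A divergence sums to zero over
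$S$, so $\tr H=\mu\ell$.
\end{proof}

The next identity is known, see for instance \cite{DKM}. We include the short
proof.

\begin{lemma}[Mean squared distance to the sample]\label{lem:distance}
Let $R:=(I+\Phi\Phi^*)^{-1}$. For every $y\in\mathbb C^n$ and $i\in V$, with
$S$ drawn from $\mu$,
\[
 \E|P_Sy|^2=y^*Ry,\qquad
 \E\big[|P_Sy|^2\bigm|X^i=0\big]=y^*Ry+\frac{|\phi_i^*Ry|^2}{1-K_{ii}}.
\]
\end{lemma}

\begin{proof}
The product $\det L_S\cdot|P_Sy|^2$ is the Gram determinant of $(\phi_k)_{k\in S}$
together with $y$. The Gram determinants of all subfamilies of the columns of a
matrix $\Psi$ sum to $\det(I+\Psi\Psi^*)$. Hence
\[
 \sum_S\det L_S\,|P_Sy|^2=\det(I+\Phi\Phi^*+yy^*)-\det(I+\Phi\Phi^*)
 =\det(I+L)\,y^*Ry.
\]
Conditioning on $X^i=0$ deletes the column $\phi_i$, which replaces $R$ by
$(R^{-1}-\phi_i\phi_i^*)^{-1}$. The second formula follows from the
Sherman--Morrison identity and $\Phi^*R\Phi=K$.
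\end{proof}

The Hessian enters the proof of Theorem~\ref{thm:main} only through the following
estimate.

\begin{lemma}[Two subspaces]\label{lem:angle}
For distinct $i,j\notin S$ and every $y\in\mathbb C^n$,
\[
 \frac{|\phi_i^*P_Sy|^2}{|P_S\phi_i|^2}\le
 2e^{|\Delta_j\Delta_if(S)|}\big(|P_{S+i}y|^2+|P_{S+j}y|^2\big).
\]
\end{lemma}

\begin{proof}
Let $u:=P_S\phi_i/|P_S\phi_i|$, so that the left side is $|u^*y|^2$ and
$P_Sy=(u^*y)u+P_{S+i}y$. Applying $P_{S+j}$ and using $P_{S+j}P_S=P_{S+j}$, we get
\[
 |u^*y|\,|P_{S+j}u|\le|P_{S+j}y|+|P_{S+i}y|.
\]
By \eqref{eq:geometry}, $|P_{S+j}u|^2=e^{-|\Delta_j\Delta_if(S)|}$. Squaring gives
the claim.
\end{proof}

Write $\cE_i^\Gamma(g):=\sum_{S\not\ni i}\Gamma_i(S)w(S,i)(\Delta_ig(S))^2$, and
set $p_i:=K_{ii}$, $q_i:=1-p_i$, and $\sigma_i:=p_iq_i$.

\begin{lemma}[Covariances with the coordinates]\label{lem:linear}
Every $g:2^V\to\mathbb R$ satisfies
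\[
 \sum_{k\in V}\frac{\Cov(g,X^k)^2}{\sigma_k}\le16\sum_{i\in V}\cE_i^\Gamma(g).
\]
\end{lemma}

\begin{proof}
Let $b$ denote the left side. Apply Lemma~\ref{lem:flow} with
$a_k:=\Cov(g,X^k)/\sigma_k$, so that $b=\sum_k\sigma_ka_k^2=\Cov(g,\ell)$. Define
\[
 \theta_i(S):=|P_Sy_i|^2\quad(S\subseteq V),\qquad
 t_i(S):=\frac{|\phi_i^*P_Sy_i|^2}{|P_S\phi_i|^2}\le\theta_i(S)\quad(S\not\ni i).
\]
By \eqref{eq:geometry}, $|F(S,i)|^2=\mu(S)\mu(S+i)t_i(S)$. Hence \eqref{eq:parts}
and the Cauchy--Schwarz inequality give
\[
 b^2\le\Big(\sum_i\cE_i^\Gamma(g)\Big)\Big(\sum_i\mathcal R_i\Big),\qquad
 \mathcal R_i:=\sum_{S\not\ni i}\big(\mu(S)+\mu(S+i)\big)\frac{t_i(S)}{\Gamma_i(S)}.
\]
It suffices to prove that $\sum_i\mathcal R_i\le16b$.

Fix $i$ and take the pair $(S^0,S^1)$ from (F3). Call a set $S\not\ni i$
\emph{heavy} if $\mu(S+i)>\Gamma_i(S)\mu(S)$. Using $\Gamma_i\ge1$ and
$t_i\le\theta_i$,
\begin{align}
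 \mathcal R_i&\le2\sum_{S\not\ni i}\mu(S)\theta_i(S)
 +\sum_{S\text{ heavy}}\mu(S+i)\frac{t_i(S)}{\Gamma_i(S)}\notag\\
 &=2q_i\,\E\theta_i(S^0)
 +p_i\,\E\Big[1_{\{S^1\text{ heavy}\}}\frac{t_i(S^1)}{\Gamma_i(S^1)}\Big].
 \label{eq:split}
\end{align}
If $S$ is heavy, then $\Gamma_i(S)<e^{\Delta_if(S)}$, and the definition of
$\Gamma_i$ forces $\Gamma_i(S)\ge e^{|\Delta_j\Delta_if(S)|}$ for every
$j\notin S+i$. It follows that, whenever $S^1$ is heavy,
\[
 \frac{t_i(S^1)}{\Gamma_i(S^1)}\le2\theta_i(S^0)+2\theta_i(S^1+i).
\]
Indeed, if $S^0=S^1$ this follows from $t_i\le\theta_i$, and if $S^0=S^1+j$ it
follows from Lemma~\ref{lem:angle}. Substitute this in \eqref{eq:split}. Since
$p_i\E\theta_i(S^1+i)\le\mu\theta_i$, Lemma~\ref{lem:distance} gives
\begin{equation}\label{eq:Ri}
 \mathcal R_i\le2\,\E\theta_i(S^0)+2\mu\theta_i
 =4\,y_i^*Ry_i+\frac{2|\phi_i^*Ry_i|^2}{q_i}.
\end{equation}

Let $\Sigma$ be the covariance matrix of $(X^i)_{i\in V}$. Since $K^2\preceq K$,
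(F1) gives
\[
 \sum_{j\ne i}|\Sigma_{ij}|=(K^2)_{ii}-p_i^2\le\sigma_i=\Sigma_{ii}.
\]
By diagonal dominance, $0\preceq\Sigma\preceq2\diag(\sigma)$. Now
$Y=\Phi A(I-K)$, $\Phi^*R\Phi=K$, and $(I-K)^2\preceq I-K$, so
\[
 \sum_iy_i^*Ry_i=\tr\big(AKA(I-K)^2\big)\le\tr\big(AKA(I-K)\big)
 =a^{\mathsf T}\Sigma a\le2b.
\]
Moreover $\phi_i^*Ry_i=(KA(I-K))_{ii}=(\Sigma a)_i$. Since $q_i\ge\sigma_i$ and
$\diag(\sigma)^{-1/2}\,\Sigma\,\diag(\sigma)^{-1/2}$ has operator norm at most
$2$,
\[
 \sum_i\frac{|\phi_i^*Ry_i|^2}{q_i}\le\sum_i\frac{(\Sigma a)_i^2}{\sigma_i}\le4b.
\]
Summing \eqref{eq:Ri} over $i$ yields $\sum_i\mathcal R_i\le8b+8b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $n$. For $n=1$ we have $\Var(g)=\cE(g,g)$. Let $n\ge2$, and
fix $k\in V$ and $x\in\{0,1\}$. By (F2), the law of the other items given $X^k=x$
is again of the form \eqref{eq:model}. Up to an additive constant, its set
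function is the restriction of $f$ to a facet of the hypercube. Its weights
$\Gamma_i$ are at most the original ones, because the maximum runs over fewer
indices $j$. Its edge weights are $w(S,i)/\mu(X^k=x)$. The induction hypothesis
and the law of total variance therefore give
\[
 \Var(g)=\E\Var(g\mid X^k)+\frac{\Cov(g,X^k)^2}{\sigma_k}
 \le16\sum_{i\ne k}\cE_i^\Gamma(g)+\frac{\Cov(g,X^k)^2}{\sigma_k}.
\]
Summing over $k$ and applying Lemma~\ref{lem:linear}, we obtain
\[
 n\Var(g)\le16(n-1)\sum_i\cE_i^\Gamma(g)+16\sum_i\cE_i^\Gamma(g),
\]
which is \eqref{eq:main}.

The first bound in \eqref{eq:three} follows from $\Gamma_i(S)\le e^{M_*}$. The
second follows from $e^{\Delta_if(S)}\le|\phi_i|^2=L_{ii}$. The third follows
from the second, because $\tau(L)=\tau(L^{-1})$ by (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Replacing $L$ by $DLD$ adds $2\sum_{i\in S}\log D_{ii}$ to $f(S)$ and leaves
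$M_*$ unchanged. So the first upper bound follows from Theorem~\ref{thm:main}, and
for the second it suffices to bound $\tau(L)$.

\emph{The lower bound.}
Choose $i,j,S$ with $\Delta_j\Delta_if(S)=-M_*$, and let $v:=e^{M_*/2}$. Choose
$D_{ii}$ and $D_{jj}$ so that the sets $S$, $S+i$, $S+j$ have weights in the
ratio $1:v:v$. The relative weight of $S+i+j$ is then $v^2e^{-M_*}=1$. Let
$D_{kk}\to\infty$ for $k\in S$ and $D_{kk}\to0$ for $k\notin S+i+j$. The measure
concentrates on these four sets, and $g:=X^i-X^j$ satisfies
\[
 \Var(g)\to\frac{v}{1+v},\qquad\cE(g,g)\to\frac{2v}{(1+v)^2}.
\]
The ratio tends to $(1+v)/2$.

\emph{The second upper bound.}
We use the usual duality between a Bochner inequality and a variance bound, as in
\cite{CW}. Fix $g$ with $\mu g=0$. The hypercube is connected, so there is a real
function $\psi$ such that the flow
$F(S,i):=\sqrt{\mu(S)\mu(S+i)}\,\Delta_i\psi(S)$ has divergence $\mu(S)g(S)$. For
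all $S$ and $i$ put
\[
 \xi_i(S):=\sqrt{\mu(S\triangle\{i\})}\,\big(\psi(S\triangle\{i\})-\psi(S)\big).
\]
Then $\dv F(S)=-\sqrt{\mu(S)}\sum_i\xi_i(S)$, and so
\begin{equation}\label{eq:bochner}
 \Var(g)=\sum_S\Big(\sum_i\xi_i(S)\Big)^2,\qquad
 \mathcal R:=\sum_i\sum_{S\not\ni i}\frac{F(S,i)^2}{w(S,i)}
 =\sum_S\sum_i\xi_i(S)^2.
\end{equation}

We group the cross terms of the first sum by two-dimensional faces. Fix distinct
$i,j\notin S$, and write
\[
 a=\Delta_i\psi(S),\quad a'=\Delta_i\psi(S+j),\quad
 b=\Delta_j\psi(S),\quad b'=\Delta_j\psi(S+i),\quad
 s=e^{\Delta_j\Delta_if(S)/2}.
\]
The sum of $\xi_i\xi_j$ over the corners $S$, $S+i$, $S+j$, $S+i+j$ equals
$\sqrt{\mu(S+i)\mu(S+j)}$ times
\[
 ab+a'b'-s(ab'+a'b)=(1-s)(ab+a'b')+s(a'-a)(b'-b).
\]
The last term is nonnegative, because $a'-a=b'-b$. Hence the sum over the four
corners is at least $(1-s)[(\xi_i\xi_j)(S)+(\xi_i\xi_j)(S+i+j)]$. It follows that
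\begin{equation}\label{eq:blocks}
 \Var(g)\ge\sum_S\Big[\sum_{i,j\notin S}N^+_{ij}(S)\,\xi_i(S)\xi_j(S)
 +\sum_{i,j\in S}N^-_{ij}(S)\,\xi_i(S)\xi_j(S)\Big],
\end{equation}
where the matrices $N^\pm(S)$ have unit diagonal and off-diagonal entries
\[
 N^+_{ij}(S)=1-e^{\Delta_j\Delta_if(S)/2},\qquad
 N^-_{ij}(S)=1-e^{\Delta_j\Delta_if(S-i-j)/2}.
\]

Each of these matrices has entries $1-\sqrt{1-|C_{ij}|^2}$, diagonal included,
for some $C\succeq0$ with unit diagonal and $|C_{ij}|^2\le1-e^{-M_*}$ for
$i\ne j$. For $N^+(S)$, take the Gram matrix of the vectors
$P_S\phi_i/|P_S\phi_i|$ and use \eqref{eq:geometry}. For $N^-(S)$, rescale
$(L_S)^{-1}$ to unit diagonal and use Jacobi's formula for the minors of an
inverse.

Expand $1-\sqrt{1-x}=\sum_{k\ge1}c_kx^k$ on $[0,1]$. The coefficients are
positive, and for $m\ge1$,
\[
 \sum_{k>m}c_k=4^{-m}\binom{2m}{m}\ge\frac1{2\sqrt m}.
\]
By the Schur product theorem, every matrix $(|C_{ij}|^{2k})_{i,j}$ is positive
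semidefinite. Take $m:=\lfloor e^{M_*}\log(2n)\rfloor\ge1$. For $k>m$ the
off-diagonal entries of this matrix are at most $1/(2n)$, so it dominates $I/2$.
Thus $N^\pm(S)\succeq I/(4\sqrt m)$, and \eqref{eq:bochner} and \eqref{eq:blocks}
give $\mathcal R\le4\sqrt m\,\Var(g)$. Finally, by \eqref{eq:parts} and
Cauchy--Schwarz,
\[
 \Var(g)^2\le\mathcal R\,\cE(g,g)\le4\sqrt m\,\Var(g)\,\cE(g,g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Fix $\eta\in(0,1/4]$ with $-\log(1-4\eta^2)\le\varepsilon$. Let $d\ge3$ be an
integer, to be taken large, and let $\lambda:=d^{-1/2}$. By the Weierstrass
theorem there is a complex polynomial $\pi$ such that
\[
 |\pi(\zeta)-(1+\eta\zeta)^{-1}|\le\frac1{2d}
 \qquad\text{for all purely imaginary $\zeta$ with $|\zeta|\le d$}.
\]
Let $r$ be its degree. Take a $d$-regular bipartite graph of girth greater than
$2r+5$, with parts $V_1,V_2$ of size $n/2$. It exists because there are
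$d$-regular graphs of arbitrarily large girth \cite{ES}, and passing to the
bipartite double cover does not decrease the girth. With $C$ its biadjacency
matrix, define
\[
 J:=\begin{pmatrix}0&C\\-C^{\mathsf T}&0\end{pmatrix},\qquad
 L:=\begin{pmatrix}\lambda^{-1}I&\eta C\\
 \eta C^{\mathsf T}&\lambda(I+\eta^2C^{\mathsf T}C)\end{pmatrix},\qquad
 Z(U):=\det(I+\eta J_U).
\]
The Schur complement of the first block of $L$ is $\lambda I$, so $L$ is positive
definite. Put $U:=S\triangle V_1$, and let $C'$ be the submatrix of $C$ with rows
$U\cap V_1$ and columns $U\cap V_2$. Taking Schur complements in $L_S$ and in
$I+\eta J_U$ gives
\[
 \det L_S=\lambda^{|U|-n/2}\det(I+\eta^2C'^{\mathsf T}C')
 =\lambda^{|U|-n/2}Z(U).
\]
The map $S\mapsto U$ is a symmetry of the hypercube, so we may work with $U$.

\emph{The Hessian.}
For distinct $i,j\notin U$, let $B$ be the $2\times2$ Schur complement of
$I+\eta J_U$ in $I+\eta J_{U+i+j}$. Its entries are
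\[
 B_{kl}=1_{k=l}+\eta J_{kl}-\eta^2J_{k,U}(I+\eta J_U)^{-1}J_{U,l},
 \qquad k,l\in\{i,j\}.
\]
The symmetric part of $(I+\eta J_U)^{-1}$ is $(I+\eta^2J_U^{\mathsf T}J_U)^{-1}$.
Hence, if $d_U(i)$ is the number of neighbors of $i$ in $U$, then for every
$i\notin U$,
\begin{equation}\label{eq:diag}
 1\le\frac{Z(U+i)}{Z(U)}=B_{ii}\le1+\eta^2d_U(i).
\end{equation}
In particular, $Z$ is increasing.

We claim that $|B_{ij}|\le2\eta$. Up to sign, $Z(U)B_{ij}$ is the minor of
$I+\eta J$ with rows $U+i$ and columns $U+j$. Its permutation expansion is
$\sum_P\pm\eta^{|P|}Z(U\setminus P)$, where $P$ ranges over the simple paths from
$i$ to $j$ with interior in $U$, and $|P|\ge1$ is the number of edges. If $U+i+j$
induces a forest, there is at most one such path, so $|B_{ij}|\le\eta$.

For general $U$, the matrix $J_U$ is normal, with purely imaginary eigenvalues of
modulus at most $d$, and the vectors $J_{i,U}$ and $J_{U,j}$ have norm at most
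$\sqrt d$. So replacing $(I+\eta J_U)^{-1}$ by $\pi(J_U)$ changes $B_{ij}$ by at
most $\eta^2/2$. The resulting expression is a sum over walks from $i$ to $j$ of
length at most $r+2$. It is therefore the same for $U$ as for the set $U'$ of
vertices of $U$ within distance $r+1$ of $i$. By the choice of the girth,
$U'+i+j$ induces a forest. Thus $|B_{ij}|\le\eta+\eta^2\le2\eta$, as claimed, and
likewise for $B_{ji}$.

Up to sign, every entry of the Hessian of $f$ has the form
\[
 \log\frac{Z(U)Z(U+i+j)}{Z(U+i)Z(U+j)}
 =\log\Big(1-\frac{B_{ij}B_{ji}}{B_{ii}B_{jj}}\Big).
\]
We conclude that $M_*\le-\log(1-4\eta^2)\le\varepsilon$.

\emph{The entropy.}
For $s>0$ let $\mu_s(U):=s^{|U|}Z(U)/\Xi(s)$, where
\[
 \Xi(s)=\det\big((1+s)I+s\eta J\big)
 =\det\big((1+s)^2I+s^2\eta^2C^{\mathsf T}C\big).
\]
Our process is $\mu_\lambda$. The graph has no $4$-cycles, so
$\tr(C^{\mathsf T}C)=nd/2$ and $\tr((C^{\mathsf T}C)^2)\le nd^2$. The inequality
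$\log(1+x)\ge x-x^2/2$ for $x\ge0$ gives
\[
 \log\Xi(\lambda)\ge\log\det\Big(I+\frac{\eta^2}{d}C^{\mathsf T}C\Big)
 \ge\frac n2(\eta^2-\eta^4).
\]

Let $s\le s_0:=\lambda/d$ and $p:=\max_i\mu_s(i\in U)$. By \eqref{eq:diag},
$p\le s(1+\eta^2dp)\le s+p/2$, so $p\le2s$. The mean of $|U|$ under $\mu_s$ is
$s(\log\Xi)'(s)$, and $\Xi(0)=1$. Hence $\log\Xi(s_0)\le2s_0n$.

Now take $h:=\mu_{s_0}/\mu_\lambda$, which is proportional to $d^{-|U|}$. Then
\[
 \mu_\lambda(h\log h)
 =\log\frac{\Xi(\lambda)}{\Xi(s_0)}-\log d\sum_i\mu_{s_0}(i\in U)
 \ge n\Big[\frac{\eta^2-\eta^4}2-2s_0(1+\log d)\Big].
\]
On the other hand, the edge between $U$ and $U+i$ has weight at most
$\mu_\lambda(U+i)$, and $h(U)=d\,h(U+i)$. So
\[
 \cE(h,\log h)\le d\log d\sum_i\mu_{s_0}(i\in U)\le\frac{2n\log d}{\sqrt d}.
\]
Since $s_0=d^{-3/2}$, we obtain $\kappa(L)=O(\log d/(\eta^2\sqrt d))$ as
$d\to\infty$. This is at most $\varepsilon$ for large $d$.
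\end{proof}

\section{Applications, proofs}\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
For every $S\not\ni i$ we have
$1/(L^{-1})_{ii}=|P_{V-i}\phi_i|^2\le|P_S\phi_i|^2\le L_{ii}$. By
\eqref{eq:geometry}, $e^{M_*}\le\max_iL_{ii}(L^{-1})_{ii}$, and
Theorem~\ref{thm:char} applies. For the ridge kernel, $L_{ii}=1$ and
$L^{-1}\preceq I/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:green}]
Write $L^{-1}=\Lambda(I-W)$, where $\Lambda$ is the diagonal part of $L^{-1}$.
The matrix $W$ has nonnegative entries and is similar to a symmetric matrix whose
eigenvalues are less than one. By the Perron--Frobenius theorem, its spectral
radius is less than one.

Fix $S$ and let $U:=V\setminus S$. The Gram matrix $G$ of $(P_S\phi_i)_{i\in U}$
is the Schur complement of $L_S$ in $L$, so
\[
 G=\big((L^{-1})_U\big)^{-1}=\sum_{k\ge0}(W_U)^k\Lambda_U^{-1}.
\]
Split each walk from $i$ to $j$ at its first visit to $j$. This shows that
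$h_S(i,j):=G_{ij}/G_{jj}$ is the total $W$-weight of the walks from $i$ to $j$
that avoid $S$ and visit $j$ only at the end. Thus
$\rho(i,j|S)^2=h_S(i,j)h_S(j,i)$ is largest when $S=\varnothing$, which is the
first claim.

For $L^{(N)}$, the number $h_\varnothing(i,j)$ is the probability that the walk
from $i$ reaches $j$ before leaving the box. A walk that goes from $i$ to $j$ and
then back to $i$ has returned to its starting point. So $\rho_*^2$ is at most the
return probability of simple random walk on $\mathbb Z^d$, which is less than one
for $d\ge3$. For $d\le2$, recurrence gives $h_\varnothing(i,j)\to1$ as
$N\to\infty$ for fixed $i\ne j$, so $\rho_*\to1$. Theorem~\ref{thm:char}
completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:szego}]
Cauchy's determinant formula gives
\[
 \det L_S=\prod_{i\in S}\frac1{1-|z_i|^2}\prod_{\{i,j\}\subseteq S}\delta_{ij}^2.
\]
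Hence $L$ is positive definite, $\Delta_j\Delta_if(S)=2\log\delta_{ij}$, and
$L_{ii}(L^{-1})_{ii}=\prod_{j\ne i}\delta_{ij}^{-2}$. The bounds on $\tau_*(L)$
follow from Theorem~\ref{thm:char}.

For the last statement, place $2^k$ equally spaced points on the circle of radius
$1-2^{-k}$, for $k=0,\dots,m$. Then $n=2^{m+1}-1$, and the point with $k=0$ is the
origin. If $z_i\ne z_j$ lie on circles $k\le k'$, then $|z_i-z_j|\ge2^{-k-1}$ and
$(1-|z_i|^2)(1-|z_j|^2)\le4^{1-k}$. Therefore
\[
 \delta_{ij}^{-2}=1+\frac{(1-|z_i|^2)(1-|z_j|^2)}{|z_i-z_j|^2}\le17.
\]
For the item $i$ at the origin,
\[
 L_{ii}(L^{-1})_{ii}=\prod_{k=1}^m(1-2^{-k})^{-2\cdot2^k}\ge e^{2m}\ge\frac{n^2}4.
 \qedhere
\]
\end{proof}

\end{document}
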